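\documentclass[3p]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\title{$\gamma$-CounterBoost: A Short Proof of Tail Optimality among
Contextual CounterBoost Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Charlet and Van Houdt recently studied a stable M/G/1 queue with light-tailed
(class I) job sizes and finitely many job types, in which the scheduler uses
only the types of the jobs and their order of arrival. They proved that
$\gamma$-CounterBoost minimizes the prefactor of the response time tail among
all Contextual CounterBoost policies. Their proof deforms an arbitrary policy
into $\gamma$-CounterBoost one swap at a time, after making the boosts linearly
independent over the rationals.

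This paper proves the same theorem without any intermediate policies. Up to a
constant factor, the prefactor of a policy is the limiting mean cost per job of
the order that it assigns to a long block of consecutive arrivals. A classical
interchange argument shows that $\gamma$-CounterBoost assigns a cheapest order
to every block. The only result used without proof is the standard exponential
tail of the M/G/1 workload.
\end{abstract}
\maketitle

\section{Introduction}

In a stable M/G/1 queue with a class I job size distribution, the probability
that the First Come First Served (FCFS) response time exceeds $t$ behaves like
$c_{FCFS}\,e^{-\gamma t}$ for large $t$ \cite{abate}. No policy has a larger
decay rate than $\gamma$ \cite{boxma}, so what remains to be optimized is the
constant in front, called the {\it prefactor}. The Nudge policy of Grosof,
Yang, Scully and Harchol-Balter \cite{nudge} showed that a little overtaking
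can bring the prefactor below $c_{FCFS}$.

Yu and Scully \cite{boost} then proved that $\gamma$-Boost, which subtracts a
boost from the arrival time of each job, has the smallest possible prefactor
when job sizes are known. When only job types are known, they showed that it is
the best Boost policy. Harlev, Yu and Scully \cite{gittins} treated unknown
sizes by means of a Gittins policy. These policies all make use of arrival
times.

\subsection*{Tail Optimality without Arrival Times}

For two job types, Charlet and Van Houdt \cite{nudgeM} found the best policy in
a large family of Nudge policies, which use only the types and the order of the
arrivals. In \cite{counterboost} they considered $d$ types and the wider class
of {\it Contextual CounterBoost} (CCB) policies, a class that they credit to Yu
and Scully. A CCB policy subtracts a boost from the arrival {\it counter} of a
job, and this boost may depend on the types in a finite window around the job.
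Their main result \cite[Theorem 4]{counterboost} is that no CCB policy has a
smaller prefactor than $\gamma$-CounterBoost, in which the boost of a job
depends on its own type alone.

\subsection*{Challenges when Swapping within a Class of Policies}

The proof in \cite{counterboost}, the only earlier one known to us, starts from
a formula for the prefactor. From it the authors derive a Single Swap Theorem,
which compares two policies that differ for one pair of contexts at one
distance. Most of the effort goes into joining an arbitrary policy to
$\gamma$-CounterBoost by such steps, because a change in one boost may reorder
several pairs of contexts at once. Two lemmas make the boosts first rational
and then linearly independent over the rationals. A procedure with five
invariants then raises the boosts to their targets.

\subsection*{Main Technical Contribution}

We swap jobs in a finite list instead of modifying policies. The proof has
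three steps.
\begin{enumerate}
\item We express the prefactor through the response time of job $n$, using the
workload seen by job $0$ as the reference point. Every sufficiently large $n$
gives a formula for the same number.
\item Adding the expressions for a block of consecutive jobs leads to the cost
function of a one-machine sequencing problem. For every realization of the
types, the order of $\gamma$-CounterBoost minimizes this cost among {\it all}
orders of the block.
\item The jobs at the two ends of the block contribute a bounded amount to the
mean cost, which disappears when we divide by the length of the block.
\end{enumerate}
The orders met while sorting a block need not come from any policy. This is why
the Single Swap Theorem, both perturbation lemmas and the procedure can all be
dropped. We prove the prefactor formula as well, so nothing from
\cite{counterboost} is used except its definitions.

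Several ingredients are borrowed. The formula in step 1 is a compact form of
\cite[Theorem 2]{counterboost}, and the idea of starting from the workload some
arrivals before a tagged job appears in \cite{nudgeM,counterboost}. The limit
in its proof is taken as in the usual proof of Breiman's lemma \cite{breiman}.
Step 2 is the classical index rule for exponential delay costs
\cite{rothkopf,rothkopfsmith}, see also \cite[Theorems 3.1.6 and
10.1.3]{pinedo}. The link between that rule and response time tails is due to
Yu and Scully \cite{boost}, whose proof for known sizes is the closest to ours
in spirit. They use busy periods as batches, and explain that the dependence
between the sizes in a busy period obstructs this argument when only types are
known \cite[Section 1.6]{boost}. Our contribution is the observation that for
CCB policies a block with a fixed number of arrivals suffices. In such a block
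the jobs are independent.

\subsection*{Paper Organization}

Section \ref{sec:model} describes the queue and the policies. The three steps
are carried out in Sections \ref{sec:prefactor}, \ref{sec:interchange} and
\ref{sec:opt}, and Section \ref{sec:conc} contains some closing remarks.

\section{System Model and Contextual CounterBoost Policies}\label{sec:model}

Consider a stationary M/G/1 queue with arrival rate $\lambda$, job size $S$ and
load $\lambda E[S]<1$. The distribution of $S$ is of class I, that is,
$\theta^*=\sup\{\theta : E[e^{\theta S}]<\infty\}$ is positive (possibly
infinite) and $E[e^{\theta S}]\to\infty$ as $\theta\uparrow\theta^*$.

Jobs are identified with their arrival counters $n\in\mathbb{Z}$. Job $n$ has
arrival time $a_n$, type $L_n\in[d]=\{1,\ldots,d\}$ and size $X_n$, and we set
$a_0=0$. The pairs $(L_n,X_n)$ are i.i.d.\ and independent of the interarrival
times, which are i.i.d.\ exponential with rate $\lambda$. Each type has
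positive probability and positive mean size.

Let $Z$ be the workload that job $0$ finds on arrival. It does not depend on
which work-conserving policy is used, and it is independent of
$(a_m,L_m,X_m)_{m\geq 0}$. We use the following standard fact, see
\cite[Section 5]{abate} or \cite[Section 2.1]{boost}: there are constants
$\gamma,c_Z\in(0,\infty)$ such that
\begin{equation}\label{eq:workload}
  \sigma := E[e^{\gamma S}] = 1+\frac{\gamma}{\lambda}
  \qquad\text{and}\qquad
  \lim_{t\to\infty} e^{\gamma t}P[Z>t]=c_Z .
\end{equation}
Write $\tilde S_i(-\gamma)=E[e^{\gamma X_n}\mid L_n=i]$ and
$g_n=\tilde S_{L_n}(-\gamma)$. The $g_n$ are i.i.d., with $g_n>1$ and
$E[g_n]=\sigma$. The next two definitions are those of \cite{counterboost}.

\begin{definition}
A CCB policy is given by an integer $M\geq 0$, its context window, and a boost
function $b:\bigcup_{\ell=0}^{M}[d]^{M+1+\ell}\to\mathbb{R}$. At a time when
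$j$ jobs have arrived after job $n$, the boosted counter of job $n$ is
\[ n-b(L_{n+\ell}\ldots L_{n-M}),\qquad \ell=\min(j,M). \]
The server is work-conserving and non-preemptive. It always starts the waiting
job with the smallest boosted counter, and a tie goes to the latest arrival.
\end{definition}

\begin{definition}
$\gamma$-CounterBoost is the CCB policy with $M=0$ and boost function
\[ b^*(i)=\frac{1}{\log\sigma}\,
   \log\left(\frac{\tilde S_i(-\gamma)}{\tilde S_i(-\gamma)-1}\right). \]
\end{definition}

Let $R_n$ be the response time of job $n$. The input is stationary and a CCB
policy uses only differences of counters, so every $R_n$ has the steady-state
response time distribution. The prefactor
\[ c(b)=\lim_{t\to\infty}e^{\gamma t}P[R_n>t] \]
therefore does not depend on $n$. Its existence is part of Theorem
\ref{th:prefactor}.

Once job $n+M$ has arrived, the boosted counter of job $n$ keeps its final
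value $n-b(L_{n+M}\ldots L_{n-M})$. Ranking all jobs by increasing final value,
with ties going to the latest arrival, gives a total order $\prec_b$ on
$\mathbb{Z}$ that depends only on the types. We write $m\preceq_b n$ if
$m\prec_b n$ or $m=n$. The actual order of service may differ from $\prec_b$,
as the server does not wait for future arrivals. However, for any integer $K$
with
\begin{equation}\label{eq:K}
  K\geq M \qquad\text{and}\qquad K>\max b-\min b,
\end{equation}
where the extremes are taken over the whole domain of $b$, we have
\begin{equation}\label{eq:far}
  m\geq n+K \quad\Longrightarrow\quad
  n\prec_b m \ \text{ and job $n$ is served before job $m$.}
\end{equation}
Indeed, job $n$ arrives first and has the strictly smaller boosted counter,
whichever boosts the two jobs hold.

\section{The Prefactor of a Contextual CounterBoost Policy}\label{sec:prefactor}

If job $0$ finds enough work, then the jobs served before job $n$ are exactly
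its predecessors in $\prec_b$. This gives the following formula.

\begin{theorem}\label{th:prefactor}
Consider a CCB policy with boost function $b$ and let $K$ satisfy
\eqref{eq:K}. The prefactor $c(b)$ exists, and for every $n\geq 2K$
\begin{equation}\label{eq:prefactor}
  c(b)=c_Z\,E\Bigg[\sigma^{-n}\prod_{m\geq 0,\ m\preceq_b n} g_m\Bigg].
\end{equation}
\end{theorem}

\begin{proof}
Call job $m$ {\it near} if $|m-n|<K$. A near job has counter at least $K$, and
its final boost depends only on $L_0,\ldots,L_{n+2K}$. By \eqref{eq:far}, the
set $A=\{m\geq 0: m\preceq_b n\}$ is thus determined by these types and
contained in $\{0,\ldots,n+K-1\}$. Put
\[ \tau=a_{n+2K},\qquad V=\sum_{m=0}^{n+K-1}X_m,\qquad
   Y=\sum_{m\in A}X_m-a_n\ \leq\ V. \]
These are functions of $F=(a_m,L_m,X_m)_{m\geq0}$, which is independent of $Z$.
We make two observations.
\begin{enumerate}
\item[(a)] {\it $R_n\leq Z+V$.} While job $n$ is present the server is busy,
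and by \eqref{eq:far} it works only on jobs with counter below $n+K$. From time
$0$ onward these jobs need $Z+V$ units of service in total.

\item[(b)] {\it If $Z>\tau$, then $R_n=Z+Y$.} By \eqref{eq:far}, no near job
starts until all jobs with a negative counter have left, hence not before time
$Z$. At time $\tau$ all near jobs are therefore waiting and hold their final
boosts, so they are served in the order $\prec_b$. Together with
\eqref{eq:far}, this shows that the jobs served up to and including job $n$ are
those with a negative counter and those in $A$. As $a_n\leq\tau<Z$, the server
is busy from time $0$ until job $n$ leaves. Job $n$ thus leaves at time
$Z+\sum_{m\in A}X_m$.
\end{enumerate}
Condition on $F$ and let $t\geq V+\tau$. By (a) and $Y\leq V$, each of the
events $\{R_n>t\}$ and $\{Z+Y>t\}$ implies $Z>\tau$, so by (b) they coincide.
Hence \eqref{eq:workload} gives
\[ \lim_{t\to\infty}e^{\gamma t}P[R_n>t\mid F]
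  =\lim_{t\to\infty}e^{\gamma t}P[Z>t-Y\mid F]=c_Z\,e^{\gamma Y}. \]
By \eqref{eq:workload}, $D=\sup_{u\in\mathbb{R}}e^{\gamma u}P[Z>u]$ is finite,
and (a) yields $e^{\gamma t}P[R_n>t\mid F]\leq De^{\gamma V}$ for all $t$.
Since $E[e^{\gamma V}]=\sigma^{n+K}<\infty$, dominated convergence shows that
$c(b)$ exists and equals $c_Z E[e^{\gamma Y}]$.

Finally, condition on the types. The set $A$ is then fixed, and the sizes and
$a_n$ are independent. Job $m\in A$ contributes a factor $g_m$ to the
conditional mean of $e^{\gamma Y}$, and $a_n$ contributes
$E[e^{-\gamma a_n}]=(\lambda/(\lambda+\gamma))^n=\sigma^{-n}$. This proves
\eqref{eq:prefactor}.
\end{proof}

For example, under FCFS the product runs over $m=0,\ldots,n$, and
\eqref{eq:prefactor} gives the familiar value $c_{FCFS}=c_Z\sigma$.

\section{The Interchange Lemma}\label{sec:interchange}

There is no randomness in this section. Fix the types of all jobs and a finite
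set $I$ of jobs. Guided by \eqref{eq:prefactor}, define the cost of an
arbitrary total order $\prec$ on $I$ as
\begin{equation}\label{eq:cost}
  C_I(\prec)=\sum_{n\in I}\sigma^{-n}\prod_{m\in I,\ m\preceq n}g_m .
\end{equation}

\begin{lem}[Interchange Lemma]\label{lem:interchange}
$C_I(\prec_{b^*})\leq C_I(\prec)$ for every total order $\prec$ on $I$.
\end{lem}

\begin{proof}
Let $k_n=n-b^*(L_n)$, so that $\sigma^{-k_n}=\sigma^{-n}g_n/(g_n-1)$. If
$\prec$ differs from $\prec_{b^*}$ on $I$, then some job $m$ is immediately
followed in $\prec$ by a job $n$ with $n\prec_{b^*}m$, and so $k_n\leq k_m$.
Let $Q$ be the product of the $g_j$ over the jobs $j\in I$ with $j\prec m$.
Exchanging $m$ and $n$ affects only their own two terms in \eqref{eq:cost}, and
lowers the cost by
\begin{multline*}
  Q\big(\sigma^{-m}g_m+\sigma^{-n}g_mg_n\big)
  -Q\big(\sigma^{-n}g_n+\sigma^{-m}g_mg_n\big)\\
  =Q\,(g_m-1)(g_n-1)\big(\sigma^{-k_n}-\sigma^{-k_m}\big)\ \geq\ 0 .
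\end{multline*}
The exchange also reduces by one the number of pairs on which the order
disagrees with $\prec_{b^*}$, so we reach $\prec_{b^*}$ after finitely many
exchanges.
\end{proof}

The sign condition in this computation is the one that also ends the proof of
the Single Swap Theorem in \cite{counterboost}. Here it is applied to two jobs
in one list.

As an illustration, take two equally likely types with
$\tilde S_1(-\gamma)=4/3$ and $\tilde S_2(-\gamma)=8/3$. Then $\sigma=2$,
$b^*(1)=2$ and $b^*(2)\approx0.68$. If jobs $0,1,2$ have types $2,2,1$, then
$\prec_{b^*}$ orders them as $(0,2,1)$, at cost $224/27$. The arrival order
$(0,1,2)$ costs $232/27$, and the order $(2,0,1)$ costs $233/27$.

\section{Optimality of $\gamma$-CounterBoost}\label{sec:opt}

It remains to average Lemma \ref{lem:interchange} over a long block of
arrivals.

\begin{theorem}[{\cite[Theorem 4]{counterboost}}]\label{th:main}
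In the queue of Section \ref{sec:model}, $c(b^*)\leq c(b)$ for every CCB
policy, whatever its context window $M$ and its boost function $b$.
\end{theorem}

\begin{proof}
Choose $K$ such that \eqref{eq:K} holds for both $b$ and $b^*$. For $N\geq1$
let $I=\{0,\ldots,N+3K-1\}$, and consider the term of job $n$ in
$C_I(\prec_b)$. By \eqref{eq:far}, $m\preceq_b n$ implies $m<n+K$. This has two
consequences.
\begin{enumerate}
\item For the $N$ jobs with $2K\leq n<2K+N$, every $m\geq0$ with $m\preceq_b n$
lies in $I$. By Theorem \ref{th:prefactor}, each of these terms has mean
$c(b)/c_Z$.
\item For each of the other $3K$ jobs, the term lies between $0$ and
$\sigma^{-n}g_0\cdots g_{n+K-1}$, so its mean lies between $0$ and $\sigma^K$.
\end{enumerate}
The same statements hold for $b^*$. As Lemma \ref{lem:interchange} applies to
every realization of the types,
\[ N\,\frac{c(b^*)}{c_Z}\ \leq\ E[C_I(\prec_{b^*})]\ \leq\ E[C_I(\prec_b)]
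   \ \leq\ N\,\frac{c(b)}{c_Z}+3K\sigma^K . \]
Dividing by $N$ and letting $N\to\infty$ gives $c(b^*)\leq c(b)$.
\end{proof}

\section{Conclusion}\label{sec:conc}

The optimality of $\gamma$-CounterBoost among CCB policies follows from sorting
a block of arrivals and averaging. The proof also explains why context does not
help: even with all the types in a block known, the best order of two adjacent
jobs depends only on their own types and counters.

The finiteness of the set of types was used only to ensure that $b$ and $b^*$
are bounded. The same proof therefore covers i.i.d.\ types in any measurable
space, provided that $b$ is bounded and measurable and that
$g_n=E[e^{\gamma X_n}\mid L_n]$ is bounded away from one. This includes exactly
known job sizes that are bounded away from zero, a special case of the full
information setting raised in \cite{counterboost}. We make no claim about
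unbounded boosts, or about the conjecture in \cite{counterboost} that
$\gamma$-CounterBoost remains optimal outside the class of CCB policies.

\begin{thebibliography}{11}

\bibitem{abate}
J.~Abate, G.~L. Choudhury, and W.~Whitt, ``Waiting-time tail probabilities in
queues with long-tail service-time distributions,'' \emph{Queueing Systems},
vol.~16, pp.~311--338, 1994.

\bibitem{boxma}
O.~Boxma and B.~Zwart, ``Tails in scheduling,'' \emph{ACM SIGMETRICS
Performance Evaluation Review}, vol.~34, no.~4, pp.~13--20, 2007.

\bibitem{nudge}
I.~Grosof, K.~Yang, Z.~Scully, and M.~Harchol-Balter, ``Nudge: Stochastically
improving upon FCFS,'' \emph{Proc. ACM Meas. Anal. Comput. Syst.}, vol.~5,
no.~2, 2021.

\bibitem{boost}
G.~Yu and Z.~Scully, ``Strongly tail-optimal scheduling in the light-tailed
M/G/1,'' \emph{Proc. ACM Meas. Anal. Comput. Syst.}, vol.~8, no.~2, Article~27,
2024. arXiv:2404.08826.

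\bibitem{gittins}
A.~Harlev, G.~Yu, and Z.~Scully, ``A Gittins policy for optimizing tail
latency,'' \emph{Proc. ACM Meas. Anal. Comput. Syst.}, vol.~9, no.~2, 2025.

\bibitem{nudgeM}
N.~Charlet and B.~Van~Houdt, ``Tail optimality and performance analysis of the
Nudge*(M) scheduling algorithm,'' \emph{Operations Research}, 2026.
doi:10.1287/opre.2024.1061, arXiv:2403.06588.

\bibitem{counterboost}
N.~Charlet and B.~Van~Houdt, ``$\gamma$-CounterBoost: Optimizing response time
tails using job type information only,'' arXiv:2606.02311, 2026.

\bibitem{breiman}
L.~Breiman, ``On some limit theorems similar to the arc-sin law,'' \emph{Theory
of Probability and Its Applications}, vol.~10, no.~2, pp.~323--331, 1965.

\bibitem{rothkopf}
M.~H. Rothkopf, ``Scheduling independent tasks on parallel processors,''
\emph{Management Science}, vol.~12, no.~5, pp.~437--447, 1966.

\bibitem{rothkopfsmith}
M.~H. Rothkopf and S.~A. Smith, ``There are no undiscovered priority index
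sequencing rules for minimizing total delay costs,'' \emph{Operations
Research}, vol.~32, no.~2, pp.~451--456, 1984.

\bibitem{pinedo}
M.~L. Pinedo, \emph{Scheduling: Theory, Algorithms, and Systems}, 5th~ed.
Springer, 2016.

\end{thebibliography}

\end{document}
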